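\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zc}{\check{z}}
\newcommand{\ez}{\check{e}_z}
\newcommand{\az}{\check{a}}
\newcommand{\setQ}{\mathbb{Q}}
\newcommand{\setK}{\mathbb{K}}
\newcommand{\setD}{\mathbb{D}}
\newcommand{\setM}{\mathbb{M}}
\newcommand{\setO}{\mathbb{O}}
\newcommand{\setSi}{\mathbb{S}_{(i)}}
\newcommand{\setSii}{\mathbb{S}_{(ii)}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fin}{\ $\square$}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Convergence and Kinematic Traps in Aerial Manipulator\\ Force Exertion via Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

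\begin{document}
\maketitle

\begin{abstract}
This article studies when the Control Barrier Function (CBF) controller of Chaikalis et al.\ brings an aerial manipulator to exert a desired force on a plane. Their analysis lists the equilibria of the closed loop, including spurious ones, but does not say which are reached. In their kinematic model, with mildly regular design functions and no bound on the velocity normal to the plane, every trajectory from the safe set is shown to converge. A spurious equilibrium is stable exactly when it locally minimizes the orientation error. The main result holds for any serial arm, almost every choice of joint limits, and all sufficiently small joint-limit gains. The desired force is reached from almost every initial configuration if and only if every local minimum of the tool's inclination error, a function of the arm joints alone, is within the tolerance of the barrier. If this test fails, then from an open set of configurations no safe motion can reach the force without retreating from the plane. For planar arms with two joints the test is explicit and the gain is unrestricted. Finally, given one aligned posture, a controller that may retreat achieves exact force and alignment from the whole safe set.
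\end{abstract}

\section{Introduction}

Contact inspection requires an Unmanned Aerial Manipulator (UAM) to approach a surface, align its tool, and press with a prescribed force. Touching the surface before the tool is aligned is dangerous, so the approach and the alignment have to be coordinated.

Chaikalis, Gon\c{c}alves, Evangeliou, Tzes and Khorrami \cite{source} coordinate them through one CBF, which prescribes a minimum distance to the surface for each alignment error. Their controller solves a Quadratic Program (QP) and uses neither a planner nor a compliance model. They prove that the force and alignment errors do not increase \cite[Props.~7, 8]{source}. They also prove that the equilibria form two sets \cite[Prop.~9]{source}: a set $\setSi$ where the desired force is exerted, and a spurious set $\setSii$ where it is not.

These results leave open whether the task is ever completed. As noted in \cite{source}, they do not exclude stable points in $\setSii$. The question has practical content. With the functions and joint limits used in the experiments of \cite{source}, one zero position of the arm gives success from almost every safe configuration. Another makes the tool stop about $18$\,cm from the wall, from an open set of initial configurations (Section~\ref{sec:planar}).

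This work finds the property of the arm that separates the two behaviors. Let $\vartheta(q_m)$ be the angle between the tool and the yaw axis when the arm has posture $q_m$, and let $\vartheta_d$ be the value that the surface requires. Assume generic joint limits, a small joint-limit gain, and the conditions of Sections~\ref{sec:psa} and~\ref{sec:synth}. Then almost global success is decided by the local minima of $|\vartheta-\vartheta_d|$ on the box of admissible postures.

\section{Related Work and Contribution}

QP controllers with CBF constraints \cite{ames} can have undesired asymptotically stable equilibria \cite{reis,tan}. Mestres et al.\ \cite{mestres} show that safety filters can also produce limit cycles and unbounded trajectories, and they obtain global conclusions for planar systems. Recent global results treat linear plants with affine constraints \cite{mousavi,kiss}. They do not cover the present closed loop, which has nonlinear kinematics, saturated inputs and continua of equilibria. Other CBF designs for force control, such as \cite{dawson,sharifi}, bound the wrench or the tracking errors. The closest work is \cite{source}, and no later convergence theorem for its controller appears to have been published.

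Several tools used here come from the study of gradient systems. Convergence is proved by the length argument of {\L}ojasiewicz \cite{loja}, with an angle condition as in \cite{ama}. A related analysis of projected gradient dynamics is given in \cite{bot}. For unconstrained analytic gradient flows, the equivalence between stability and local minimality is due to Absil and Kurdyka \cite{ak}.

Almost sure avoidance of saddles is usually deduced from a stable manifold theorem and a covering argument \cite{lee}. The covering argument is used here too. The stable manifold theorem is not available, because the closed loop need not be differentiable at saddles on a joint limit. Under constraints, projected gradient descent can even converge to a strict saddle with positive probability \cite{nouiehed}. The proof therefore relies on the geometry of serial arms. The nondegeneracy in Lemma~\ref{lem:morse} is a version of the Morse theory of spherical linkages of Kapovich and Millson \cite{km}, derived here from a classical determinant formula \cite{gk}. Lemma~\ref{lem:repel} uses an invariant cone and an idea from exponential dichotomy theory, namely excluding solutions that are bounded on the whole line \cite{ss}.

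The contributions are listed below. The first three concern the unmodified controller of \cite{source}, under Assumptions~\ref{as:kin}--\ref{as:z}.
\begin{itemize}
\item Every trajectory converges to a single equilibrium if it starts within the joint limits and is either safe or out of contact. A spurious equilibrium is stable if and only if it locally minimizes the orientation error (Propositions~\ref{prop:conv} and~\ref{prop:stab}).
\item For every arm, almost every choice of joint limits and small joint-limit gain, a kinematic test is necessary and sufficient for almost global success. When the test fails, no safe controller that never retreats succeeds almost globally. This is the main result (Proposition~\ref{prop:main}).
\item For planar arms whose limits avoid certain explicit angles, the test involves only the two extreme postures. With two joints it holds for every gain (Proposition~\ref{prop:planar}).
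\item If an aligned posture is known, an elementary controller satisfying the same constraints has no spurious equilibrium and no residual alignment error. It also admits a bound on the normal velocity (Proposition~\ref{prop:exact}).
\end{itemize}

Notation is fixed in Section~\ref{sec:not} and the model in Section~\ref{sec:psa}. The two controllers are defined in Section~\ref{sec:synth} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:planar} treats planar arms and Section~\ref{sec:concl} concludes. Appendix A proves the Propositions and Appendix B the Lemmas.

\section{Mathematical notation}\label{sec:not}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\Id$ is an identity matrix. Write $s_+=\max(s,0)$, and let $\sat(s;a,b)$ be the point of $[a,b]$ closest to $s$. The rotation by $t$ about a unit vector $\omega$ is $R(\omega,t)$. The derivative in the $i$th coordinate is $\partial_i$. For an index set $J$, $\nabla_J$ and $\nabla^2_J$ are the gradient and Hessian in the coordinates of $J$. ``Null'' and ``almost every'' refer to Lebesgue measure. Positive constants $c,C$ in estimates may change from line to line.

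Let the indices of a symmetric matrix $H$ be partitioned into $I$ and $G$. The matrix is called \emph{flat} if $\rank H=\rank H_{II}$. By elementary linear algebra, this holds if and only if the projection of $\ker H$ to the $G$ coordinates is onto. It also holds if and only if
\begin{equation}\label{eq:flat}
H=[\,\Id\ \ T\,]^\top H_{II}\,[\,\Id\ \ T\,]\quad\text{for some matrix }T.
\end{equation}

Three classical results are used without proof.
\begin{itemize}
\item \emph{Gradient inequality} \cite{loja,bm}. If $g$ is real analytic near $w^*$, there are $C>0$ and $\alpha\in[1/2,1)$ such that $|g(w)-g(w^*)|^\alpha\le C\|\nabla g(w)\|$ near $w^*$.
\item \emph{Stratification} \cite{bm}. The zero set of a real analytic map on $\R^N$ is a countable union of analytic submanifolds.
\item \emph{Sard's theorem} \cite{sard}. The critical values of a smooth map form a null set.
\end{itemize}

\section{Problem Statement \& Assumptions}\label{sec:psa}

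The model is that of \cite{source}. All quantities are expressed in the frame of the plane, whose outward normal is $\ez$. The configuration is $q=[x\ y\ z\ \psi\ q_m^\top]^\top\in\R^n$. Here $(x,y,z)$ is the position of the vehicle, $\psi\in\R$ its yaw, and $q_m$ the vector of arm joints. Put
\[
\eta\triangleq(\psi,q_m),\qquad p\triangleq(x,y,\eta).
\]
The entries of $\eta$ and $p$ keep the indices they have in $q$. The joint box is $\setQ=\{q_m \mid \underline q_m\le q_m\le\overline q_m\}$, with $\underline q_m<\overline q_m$.

\begin{assumption}\label{as:kin}
The dynamics are $\dot q=u$. The yaw axis $\az$ is a constant unit vector that is not parallel to $\ez$. The position of the tool and its unit axis are
\[
(X,Y,Z)=(x,y,z)+R(\az,\psi)\,\ell(q_m),\qquad \zc=R(\az,\psi)\,\zc_0(q_m),
\]
where $\ell$ and $\zc_0$ are the forward kinematics of a serial arm with revolute and prismatic joints.\fin
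\end{assumption}

\begin{assumption}\label{as:force}
The measured force is an unknown continuous nondecreasing function $F(Z)$. It equals the desired value $F_d<0$ at exactly one point $Z_d<0$. A number $Z_d^*<Z_d$ is known.\fin
\end{assumption}

The orientation error is $r_O(\eta)\triangleq1+\ez^\top\zc\in[0,2]$. It is real analytic and $2\pi$-periodic in $\psi$. The force subtask is $Z=Z_d$, and the alignment subtask is $X=Y=r_O=0$.

\section{Controller synthesis}\label{sec:synth}

\subsection{Basic definitions}

\begin{definition}
The alignment error, the barrier and the force feedback term are
\[
A\triangleq V(X,Y)+\kappa_O(r_O),\qquad B\triangleq Z-Z_d^*-\kappa_A(A),\qquad k(Z)\triangleq\kappa_F\big(Z,F(Z)-F_d\big).
\]
The functions $V$ and $\kappa_O$ are called $V_A^{XY}$ and $\kappa_A^O$ in \cite{source}.\fin
\end{definition}

The design functions above, and the CBF rate $\kappa_B$ used below, are subject to the following conditions.

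\begin{assumption}\label{as:reg}\leavevmode
\begin{itemize}
\item $V\ge0$ is $C^2$ and radially unbounded. Both $V$ and $\nabla V$ vanish exactly at the origin, where $\nabla^2V$ is positive definite.
\item $\kappa_O\in C^2[0,2]$ and $\kappa_A\in C^1[0,\infty)\cap C^2(0,\infty)$ vanish at $0$ and have positive derivatives.
\item $k$ is continuous, has the sign of $Z-Z_d$, and is locally Lipschitz on $(Z_d,\infty)$.
\item $\kappa_B:\R\to\R$ is locally Lipschitz and nondecreasing, and vanishes exactly at $0$.\fin
\end{itemize}
\end{assumption}

These conditions are slightly stronger than those stated in \cite{source}. The functions used in its experiments satisfy them whenever $F$ is locally Lipschitz. Note that $A$ depends only on $p$ and that $\partial B/\partial z=1$. Hence $q\mapsto(p,B)$ is a change of coordinates that preserves volume.

\begin{definition}
The closed safe set and the larger set of admitted initial configurations are
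\[
\setK\triangleq\{q\mid q_m\in\setQ,\ B\ge0\},\qquad
\setD\triangleq\setK\cup\{q\mid q_m\in\setQ,\ Z>Z_d\}.
\]
The \emph{standoff} of an orientation error $r$ is $\zeta(r)\triangleq Z_d^*+\kappa_A(\kappa_O(r))$.\fin
\end{definition}

The function $\zeta$ is strictly increasing, $\zeta(0)<Z_d$, and $Z\ge\zeta(r_O)$ on $\setK$.

\subsection{Optimization-based controller}

Let $\underline u<0<\overline u$ be the velocity bounds and $K_L>0$ the joint-limit gain. For $i\le4$ put $\underline b_i=\underline u_i$ and $\overline b_i=\overline u_i$. For a joint with limits $\underline q_i,\overline q_i$ put
\[
\underline b_i=\max\{\underline u_i,K_L(\underline q_i-q_i)\},\qquad
\overline b_i=\min\{\overline u_i,K_L(\overline q_i-q_i)\}.
\]

\begin{definition}
Let $E=\diag(\epsilon_i)$, with $\epsilon_3=0$ and all other $\epsilon_i>0$. The controller $u_H(q)$ of \cite{source} is the minimizer of $(\nabla Z^\top\mu+k(Z))^2+\mu^\top E\mu$ subject to
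\begin{equation}\label{eq:constraints}
\nabla B^\top\mu\ge-\kappa_B(B),\qquad \underline b\le\mu\le\overline b.\qquad\square
\end{equation}
\end{definition}

The next assumption is also made in \cite[Prop.~8]{source} and in the experiments reported there.

\begin{assumption}\label{as:z}
For $u_H$ the velocity $\dot z$ is unbounded: $\overline u_3=-\underline u_3=\infty$. The other bounds are finite.\fin
\end{assumption}

\subsection{A controller that may retreat}

The second controller needs an aligned posture, that is, a point $\eta^g\in\R\times\setQ$ with $r_O(\eta^g)=0$. Put $\xi\triangleq(X,Y,\eta-\eta^g)$. Then $(\xi,Z)$ is a global analytic system of coordinates.

\begin{definition}\label{def:uR}
Let $\nu(q)$ be the unique velocity that gives $\dot\xi=-\xi$ and $\dot Z=0$. Fix $u_0>0$ such that $2u_0\le\min\{-\underline u_i,\overline u_i\}$ for all $i$. Define
\begin{gather*}
\tau\triangleq\min\Big\{K_L,\ \frac{u_0}{1+\|\nu\|+|\nabla B^\top\nu|}\Big\},\qquad \chi\triangleq-\tau\nabla B^\top\nu,\\
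w\triangleq\max\big\{\sat(-k(Z);-u_0,u_0),\ \chi-\kappa_B(B)\big\},\qquad u_R\triangleq\tau\nu+w\,e_3,
\end{gather*}
where $e_3\in\R^n$ is the coordinate vector of $z$.\fin
\end{definition}

Like $u_H$, this controller uses the measured force but neither the function $F$ nor $Z_d$.

\section{Controller Analysis}\label{sec:analysis}

Assumptions~\ref{as:kin}--\ref{as:z} hold in Subsections A--C. There, ``solution'' means any forward maximal solution of $\dot q=u_H(q)$.

\subsection{Structure and convergence of the closed loop}

\begin{definition}
A point $\eta\in\R\times\setQ$ is a \emph{KKT point} if $\partial_ir_O$ is zero for the yaw and the unsaturated joints, nonnegative for joints at their lower limit, and nonpositive for joints at their upper limit. The two equilibrium sets of \cite{source} are
\begin{align*}
\setSi&\triangleq\{q\in\setK\mid Z=Z_d\},\\
\setSii&\triangleq\{q\in\setK\mid Z>Z_d,\ B=0,\ X=Y=0,\ \eta\text{ is a KKT point}\}.\qquad\square
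\end{align*}
\end{definition}

On $\setSi$ the force is $F_d$ and $\kappa_A(A)\le Z_d-Z_d^*$. The points of $\setSii$ correspond one-to-one to the KKT points with $\zeta(r_O)>Z_d$. In particular, $r_O>0$ on $\setSii$.

\begin{lemma}\label{lem:loop}
For $q_m\in\setQ$ the closed loop is
\begin{equation}\label{eq:loop}
\dot p_i=\sat\Big(-\frac{\Lambda\,\partial_iA}{\epsilon_i};\underline b_i,\overline b_i\Big),\qquad
\dot Z=\lambda-k,\qquad \dot B=-\min\{k,\kappa_B(B)\}.
\end{equation}
Here $\Lambda=\lambda\kappa_A'(A)$, $0\le\lambda\le(k-\kappa_B(B))_+$, and $\lambda>0$ whenever $k>\kappa_B(B)$. The functions $\lambda$ and $u_H$ have continuous extensions to $\R^n$ that are locally Lipschitz on $\setO\triangleq\{q\mid A>0,\ Z>Z_d\}$. The zeros of $u_H$ in $\setD$ are the points of $\setSi\cup\setSii$.\fin
\end{lemma}

The last assertion is \cite[Prop.~9]{source}, included for completeness.

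\begin{lemma}\label{lem:basic}
A solution starting in $\setD$ exists and stays in $\setD$ for all $t\ge0$. It is bounded when $\psi$ is taken modulo $2\pi$, $A$ is nonincreasing, and $Z$ converges. If it starts in $\setK$, it stays in $\setK$ and $|Z-Z_d|$ is nonincreasing. Otherwise $Z>Z_d$ for all $t$ and $B$ increases to $0$.\fin
\end{lemma}

Let $d_i=1$ for $x,y,\psi$. For a joint, let $d_i$ be the smaller of $1$ and the distance to the nearest limit. Put $\Omega\triangleq\big(\sum_{i\ne3}d_i(\partial_iA)^2\big)^{1/2}$.

\begin{lemma}\label{lem:loja}
For every $p^*\in\R^3\times\setQ$ there are $C>0$ and $\alpha\in[1/2,1)$ such that $|A(p)-A(p^*)|^\alpha\le C\,\Omega(p)$ for all $p\in\R^3\times\setQ$ near $p^*$. Moreover, $r_O$ takes finitely many values on the set of KKT points.\fin
\end{lemma}

\begin{proposition}\label{prop:conv}
Every solution starting in $\setD$ converges to a single point of $\setSi\cup\setSii$.\fin
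\end{proposition}

This includes starts out of contact but below the barrier curve, as in Experiment 2 of \cite{source}.

\subsection{Stability of the spurious equilibria}

\begin{definition}
A point of $\setSii$ is a \emph{trap} if its $\eta$ is a local minimizer, strict or not, of $r_O$ on $\R\times\setQ$. Every other point of $\setSii$ is called a \emph{saddle}.\fin
\end{definition}

\begin{proposition}\label{prop:stab}
A point of $\setSii$ is Lyapunov stable relative to $\setD$ if and only if it is a trap. Each trap has a neighborhood in $\setD$ from which every solution converges to a trap.\fin
\end{proposition}

Propositions~\ref{prop:conv} and~\ref{prop:stab} hold for all joint limits and all gains. In particular, a trap always causes failure on a set of positive measure.

\subsection{Almost global success}

An unstable equilibrium can still attract an open set, so the saddles need a finer analysis. The difficulty comes from joints that sit at a limit without being pushed against it.

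\begin{definition}\label{def:regular}
At a KKT point, let $I$ index the yaw and the unsaturated joints. A saturated joint is \emph{grazing} if $\partial_ir_O=0$, and \emph{held} otherwise. Let $G$ index the grazing joints and put $J=I\cup G$. The joint limits are \emph{regular} if $\nabla_J^2r_O$ is flat at every KKT point with $r_O>0$.\fin
\end{definition}

Regularity allows grazing joints and continua of equilibria. This is needed, because for planar arms both can persist under every small change of the limits.

\begin{lemma}\label{lem:generic}
For every arm and plane, almost every choice of $(\underline q_m,\overline q_m)$ is regular.\fin
\end{lemma}

\begin{lemma}\label{lem:morse}\leavevmode
\begin{itemize}
\item[(a)] Freeze any set of joints, and let $J$ index the remaining entries of $\eta$. Then $r_O=\tilde r(L\eta_J)$ for a surjective linear map $L$ and an analytic function $\tilde r$ whose critical points with value in $(0,2)$ are nondegenerate.
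\item[(b)] If $r_O=2$, then $\partial^2r_O/\partial\psi^2<0$.
\item[(c)] A KKT point with $r_O>0$ is a local minimizer if $\nabla^2_Jr_O$ is positive semidefinite there, with $J$ as in Definition~\ref{def:regular}.\fin
\end{itemize}
\end{lemma}

Near a saddle, differences of solutions obey a switched linear equation up to a small error. The next definition describes the instability that will be required of it.

\begin{definition}
Let $H$ be symmetric with index partition $(I,G)$, and let $K>0$. An \emph{$\varepsilon$-solution} is a locally absolutely continuous function $\delta$ such that
\begin{equation}\label{eq:switch}
\big\|\dot\delta+\Theta H\delta+K(\Id-\Theta)\delta\big\|\le\varepsilon\|\delta\|\quad\text{almost everywhere},
\end{equation}
for some measurable diagonal matrix $\Theta(t)$ with entries $1$ on $I$ and in $[0,1]$ on $G$. The pair $(H,K)$ is \emph{$\varepsilon$-repelling} if there is $v\ne0$ such that every $\varepsilon$-solution on $[0,\infty)$ with $\delta(0)=v$ is unbounded. It is \emph{repelling} if this holds for some $\varepsilon>0$.\fin
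\end{definition}

\begin{lemma}\label{lem:repel}
Let $H$ be flat and have a negative eigenvalue.
\begin{itemize}
\item[(a)] There are $K_0,\varepsilon>0$ such that $(H,K)$ is $\varepsilon$-repelling for all $K\in(0,K_0]$.
\item[(b)] If $G$ has at most one element, $(H,K)$ is repelling for every $K>0$.\fin
\end{itemize}
\end{lemma}

For $q\in\setSii$ let $\bar J=\{1,2\}\cup J$, and let $E_{\bar J}$ be the corresponding block of $E$. Define
\begin{equation}\label{eq:H}
H(q)\triangleq k(Z)\,\kappa_A'(A)\,E_{\bar J}^{-1/2}\,\nabla^2_{\bar J}A\,E_{\bar J}^{-1/2},
\end{equation}
with index partition $(\{1,2\}\cup I,\,G)$. Neither $\setSii$ nor $H(q)$ depends on $K_L$.

\begin{lemma}\label{lem:null}
Suppose that $(H(q),K_L)$ is repelling at every saddle $q$. Then the points of $\setD$ from which some solution converges to a saddle form a null set.\fin
\end{lemma}

\begin{proposition}\label{prop:ae}
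Let the joint limits be regular. There is $K^*\in(0,\infty]$ with the following property. If $0<K_L<K^*$, then from almost every point of $\setD$ every solution converges to a point of $\setSi$ or to a trap. If no saddle has more than one grazing joint, one can take $K^*=\infty$.\fin
\end{proposition}

The number $K^*$ may depend on the system and on the other design parameters, but not on the initial configuration. It remains to decide whether traps exist.

\begin{definition}
Let $\vartheta(q_m)\in[0,\pi]$ be the angle between $\az$ and $\zc_0(q_m)$. Let $\vartheta_d\in(0,\pi)$ be the angle between $\az$ and $-\ez$. The \emph{inclination error} is $\Delta(q_m)\triangleq|\vartheta(q_m)-\vartheta_d|$.\fin
\end{definition}

As $\psi$ varies, $\zc$ sweeps the cone of half-angle $\vartheta$ about $\az$. Therefore
\begin{equation}\label{eq:minyaw}
\min_\psi r_O(\psi,q_m)=1-\cos\Delta(q_m).
\end{equation}

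\begin{lemma}\label{lem:reduce}
Let the joint limits be regular and let $r>0$. The set $\setM_r$ of local minimizers of $r_O$ on $\R\times\setQ$ with value $r$ is closed. It is nonempty if and only if $\Delta$ has a local minimizer on $\setQ$ with $1-\cos\Delta=r$.\fin
\end{lemma}

\begin{proposition}[Main result]\label{prop:main}
Let Assumptions~\ref{as:kin}--\ref{as:z} hold, let the joint limits be regular, and let $0<K_L<K^*$. The following are equivalent.
\begin{itemize}
\item[(a)] From almost every point of $\setD$, every solution of $\dot q=u_H(q)$ converges to a point of $\setSi$.
\item[(b)] There is no trap.
\item[(c)] Every local minimizer $q_m$ of $\Delta$ on $\setQ$ satisfies
\begin{equation}\label{eq:test}
\kappa_A\big(\kappa_O(1-\cos\Delta(q_m))\big)\le Z_d-Z_d^*.
\end{equation}
\item[(d)] From each point of a dense subset of $\setK$ there is a continuous path $q:[0,\infty)\to\setK$ along which $|Z-Z_d|$ is nonincreasing and tends to $0$.\fin
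\end{itemize}
\end{proposition}

Condition (c) does not involve the link lengths, the weights $E$, the velocity bounds, $\kappa_B$ or $\kappa_F$. The local minimizers with $\Delta>0$ are the local maximizers of $\vartheta$ with value below $\vartheta_d$ and its local minimizers with value above $\vartheta_d$. Suppose that alignment is attainable and that all local extrema of $\vartheta$ on $\setQ$ are global. Then (c) holds for every force model, however small $Z_d-Z_d^*$ is.

Condition (d) refers to no controller. Its monotonicity requirement is the property guaranteed by \cite[Prop.~7]{source}. Thus, under the hypotheses of Proposition~\ref{prop:main}, $u_H$ succeeds almost globally whenever any safe controller with that property does.

\subsection{Exact regulation from the whole safe set}

By \eqref{eq:minyaw}, an aligned posture exists if and only if $\min_\setQ\vartheta\le\vartheta_d\le\max_\setQ\vartheta$. This condition is necessary for exact alignment by any controller. Once retreat is allowed, it is also sufficient.

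\begin{proposition}\label{prop:exact}
Let Assumptions~\ref{as:kin}--\ref{as:reg} hold and let $\eta^g$ be an aligned posture. The joint limits and $K_L>0$ are arbitrary, and the bounds on $\dot z$ may be finite. Then $u_R$ is continuous, satisfies \eqref{eq:constraints} on $\setK$, and makes $\setK$ positively invariant. The configuration $\xi=0$, $Z=Z_d$, at which $A=0$ and $F=F_d$, is Lyapunov stable relative to $\setK$ and attracts every solution of $\dot q=u_R(q)$ that starts in $\setK$.\fin
\end{proposition}

The yaw is a real variable here, as in \cite{source}. The law $u_R$ is not periodic in it and must be given the unwrapped angle.

\section{Application to Planar Arms}\label{sec:planar}

Call the arm \emph{planar} if all its joints are revolute, with parallel axes perpendicular to both the yaw axis and the tool axis. Orient the joints in the same sense. The signed angle from $\az$ to the tool is then $\sigma=\sigma_0+\sum_jq_{m,j}$, where $\sigma_0$ describes the zero position. Let $[\sigma_-,\sigma_+]$ be the range of $\sigma$ on $\setQ$, and put $\Delta_\pm=|\arccos(\cos\sigma_\pm)-\vartheta_d|$.

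\begin{proposition}\label{prop:planar}
Let Assumptions~\ref{as:kin}--\ref{as:z} hold for a planar arm. Suppose that $\sin\sigma\ne0$ and $\cos\sigma\ne-\cos\vartheta_d$ at every vertex of $\setQ$. Then the joint limits are regular, and one can take $K^*=\infty$ if the arm has at most two joints. A trap exists if and only if, for at least one choice of sign,
\begin{equation}\label{eq:planar}
\pm\sin\sigma_\pm\,(\cos\sigma_\pm-\cos\vartheta_d)>0\qquad\text{and}\qquad\zeta(1-\cos\Delta_\pm)>Z_d.\qquad\square
\end{equation}
\end{proposition}

As an example, take a planar arm with two joints and the experimental parameters of \cite{source}.\footnote{The rate $\kappa_B$ and the bounds are read with the signs that the definitions in \cite{source} require.} The joint limits are $\pm70^\circ$ and $\pm105^\circ$, $Z_d^*=-0.001$\,m, and
\begin{gather*}
V=6.5(X^2+Y^2),\qquad\kappa_O(s)=4s,\qquad\kappa_A(s)=\frac{2.08\,s}{(\sqrt s+0.29)^2},\\
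\kappa_B(s)=0.3s,\qquad \kappa_F(s_1,s_2)=(0.12|s_1|+0.02)\operatorname{sign}(s_2)\sqrt{|s_2|}.
\end{gather*}
Here $\kappa_A'(s)=0.6032/(\sqrt s+0.29)^3>0$. Let $F$ be any locally Lipschitz force model that satisfies Assumption~\ref{as:force}. Then Assumption~\ref{as:reg} holds.

Consider a level vehicle and a vertical wall, so that $\vartheta_d=90^\circ$. The first inequality in \eqref{eq:planar} becomes $\pm\sin2\sigma_\pm>0$. The vertex values of $\sigma$ are $\sigma_0\pm35^\circ$ and $\sigma_0\pm175^\circ$. The text of \cite{source} does not give $\sigma_0$, so two natural choices are compared. Both satisfy the vertex condition.
\begin{itemize}
\item Suppose the tool points downward at $q_m=0$. Then $\sigma_0=180^\circ$ and $[\sigma_-,\sigma_+]=[5^\circ,355^\circ]$, and there is no trap. For every $K_L>0$, the desired force is reached from almost every point of $\setD$.
\item Suppose the tool is horizontal at $q_m=0$. Then $\sigma_0=90^\circ$ and $[\sigma_-,\sigma_+]=[-85^\circ,265^\circ]$. Both ends give traps, with $\Delta_\pm=5^\circ$ and standoff $\zeta(1-\cos5^\circ)\approx0.184$\,m. For every $K_L>0$, an open set of safe initial configurations leads to this distance and never to contact, although exact alignment is attainable.
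\end{itemize}

\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{as:kin}--\ref{as:z}, the force controller of \cite{source} converges from all of $\setD$, and its stable spurious equilibria are exactly the traps. For regular joint limits and $K_L<K^*$, it succeeds almost globally if and only if the kinematic test \eqref{eq:test} holds. When the test fails, retreat is unavoidable from an open set of configurations. Given an aligned posture, a controller that permits retreat solves the task exactly from the whole safe set.

Some cases remain open. If a saddle has two or more grazing joints, the proof gives no explicit value of $K^*$. For larger gains, and for irregular limits, the saddles are shown to be unstable, but their basin is not shown to be null. The analysis of $u_H$ does not cover a bound on $\dot z$, and all results concern the kinematic model.

\section*{Appendix A - Proofs of Propositions}

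\textbf{Proof of Proposition~\ref{prop:conv}}: Consider a subset of $\setD$ that is bounded when $\psi$ is taken modulo $2\pi$. On it $\Lambda$ and $\nabla A$ are bounded, and $\min\{-\underline b_i,\overline b_i\}\ge c\,d_i$. Since $d_i\le1$, \eqref{eq:loop} gives
\[
c\,\Lambda\,d_i|\partial_iA|\le|\dot p_i|\le\Lambda|\partial_iA|/\epsilon_i,\qquad -\dot A=\sum_{i\ne3}|\partial_iA|\,|\dot p_i|.
\]
Hence $-\dot A\ge c\Lambda\Omega^2$ and $-\Lambda\dot A\ge c\|\dot p\|^2$. In particular, $\dot A=0$ implies $\dot p=0$. If $\Lambda>0$, the product of the two inequalities gives
\[
-\dot A\ge c\,\Omega\,\|\dot p\|.
\]
This also holds if $\Lambda=0$, because then $\dot p=0$.

Suppose that during $[t_0,t_1]$ the point $p$ lies in the neighborhood of $p^*$ given by Lemma~\ref{lem:loja}, and that $A\ge A^*\triangleq A(p^*)$. While $A>A^*$, that lemma gives $\|\dot p\|\le-C\frac{d}{dt}(A-A^*)^{1-\alpha}$. Once $A=A^*$, $A$ and hence $p$ are constant on the rest of the interval. Therefore
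\begin{equation}\label{eq:length}
\int_{t_0}^{t_1}\|\dot p\|\,dt\le C\big(A(t_0)-A^*\big)^{1-\alpha}.
\end{equation}

By Lemma~\ref{lem:basic}, $p(t)$ has an accumulation point $p^*$ modulo $2\pi$ in $\psi$, and $A$ decreases to $A(p^*)$. By periodicity, \eqref{eq:length} holds with one constant in balls of one radius $\rho$ about all $2\pi$-translates of $p^*$. Choose $t_0$ such that $p(t_0)$ is within $\rho/3$ of a translate and the right-hand side of \eqref{eq:length} is less than $\rho/3$. Then $p$ cannot leave that ball, has finite length, and converges.

Since $Z$ converges too, so does $q$. The limit lies in $\setK$ by Lemma~\ref{lem:basic}. It is a zero of the continuous field $u_H$, so it belongs to $\setSi\cup\setSii$.\fin

\medskip
\textbf{Proof of Proposition~\ref{prop:stab}}: Let $q^*\in\setSii$. Choose a closed ball about $q^*$, in the coordinates $(p,B)$, on which $Z>Z_d$, $k>\kappa_B(B)$, and the inequality of Lemma~\ref{lem:loja} applies. In this ball $\dot B=-\kappa_B(B)$, so $|B|$ is nonincreasing. Every equilibrium in the ball lies in $\setSii$ and has $\Omega=0$. It therefore has the same values of $A$ and $r_O$ as $q^*$.

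If $q^*$ is a trap, shrink the ball so that $r_O\ge r_O(\eta^*)$ at its points with $q_m\in\setQ$. Then $A\ge A(p^*)$ at those points. The estimate \eqref{eq:length} and the monotonicity of $|B|$ give Lyapunov stability. A solution that starts close enough to $q^*$ converges to an equilibrium interior to the ball. This equilibrium has the value $r_O(\eta^*)$, so it is a trap.

If $q^*$ is a saddle, there are points of $\setK$ arbitrarily close to it with $X=Y=B=0$ and $A<A(p^*)$. Their solutions converge to equilibria with $A<A(p^*)$, and these lie outside the ball. Hence $q^*$ is unstable.\fin

\medskip
\textbf{Proof of Proposition~\ref{prop:ae}}: By Proposition~\ref{prop:conv} and Lemma~\ref{lem:null}, it suffices to show that $(H(q),K_L)$ is repelling at every saddle when $K_L<K^*$.

At a point of $\setSii$, $\nabla V=0$ and $\nabla_Jr_O=0$. Replacing the coordinates $(x,y)$ by $(X,Y)$ therefore shows that $H(q)$ is congruent to
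\begin{equation}\label{eq:cong}
\diag\big(\nabla^2V(0),\ \kappa_O'(r_O)\nabla_J^2r_O\big).
\end{equation}
The congruence changes the $G$ coordinates only by nonzero factors. By the kernel characterization of flatness, $H(q)$ is flat whenever $\nabla^2_Jr_O$ is. At a saddle, $H(q)$ is thus flat by regularity, and it has a negative eigenvalue by Lemma~\ref{lem:morse}(c). If no saddle has more than one grazing joint, Lemma~\ref{lem:repel}(b) gives $K^*=\infty$.

In general, the threshold of Lemma~\ref{lem:repel}(a) must be made uniform. Suppose there are saddles $q^l$ and gains $K_l\to0$ such that $(H(q^l),K_l)$ is not repelling. The set of KKT points is closed, and $r_O$ takes finitely many values on it. After translating the yaws and passing to a subsequence, the following hold:
\begin{itemize}
\item all $q^l$ have the same value of $r_O$, the same sets $I$ and $G$, and the same active limits;
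\item $q^l\to q^\infty\in\setSii$.
\end{itemize}
Then $H(q^l)\to H_\infty$, where $H_\infty$ is \eqref{eq:H} evaluated at $q^\infty$ with the index sets of the sequence. Since $\nabla_Jr_O(\eta^\infty)=0$, the congruence \eqref{eq:cong} applies to $H_\infty$.

The index sets of $q^\infty$ satisfy $I^\infty\subseteq I\subseteq J\subseteq J^\infty$. By regularity, the four corresponding Hessians of $r_O$ at $\eta^\infty$ have the same rank. Hence $H_\infty$ is flat.

It also has a negative eigenvalue. If $r_O=2$, this follows from Lemma~\ref{lem:morse}(b). If $r_O<2$, apply Lemma~\ref{lem:morse}(a) with the joints outside $J$ frozen. The Hessians of $\tilde r$ at $L\eta^l_J$ each have a negative eigenvalue, and they converge to a nonsingular matrix. The limit therefore has a negative eigenvalue as well.

Take $K_0,\varepsilon$ from Lemma~\ref{lem:repel}(a) for $H_\infty$. For large $l$, $K_l\le K_0$ and $\|H(q^l)-H_\infty\|\le\varepsilon/2$. Every $\varepsilon/2$-solution for $(H(q^l),K_l)$ is then an $\varepsilon$-solution for $(H_\infty,K_l)$. So $(H(q^l),K_l)$ is repelling, a contradiction.\fin

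\medskip
\textbf{Proof of Proposition~\ref{prop:main}}: A trap exists if and only if $\setM_r\ne\emptyset$ for some $r$ with $\zeta(r)>Z_d$. Such an $r$ is positive, so Lemma~\ref{lem:reduce} gives (b)$\Leftrightarrow$(c). Proposition~\ref{prop:ae} gives (b)$\Rightarrow$(a). In the coordinates $(p,B)$, $\setK$ is the product $\R^3\times\setQ\times[0,\infty)$, so its subsets of full measure are dense. Together with Lemma~\ref{lem:basic}, this gives (a)$\Rightarrow$(d).

To prove (d)$\Rightarrow$(b), suppose there is a trap with orientation error $r$. Then $\zeta(r)>Z_d$, and $r<2$ by Lemma~\ref{lem:morse}(b). Take $\psi$ modulo $2\pi$, so that $\eta$ ranges over a compact space. By Lemma~\ref{lem:reduce}, $\setM_r$ is compact.

Each point of $\setM_r$ has a relatively open neighborhood on which $r_O\ge r$. Let $\mathbb U$ be the union of these neighborhoods. Any point of $\mathbb U$ with $r_O=r$ belongs to $\setM_r$. Choose a compact neighborhood $\mathbb V\subseteq\mathbb U$ of $\setM_r$. Its relative boundary is compact, possibly empty, and disjoint from $\setM_r$. So there is $r'\in(r,2]$ such that $r_O\ge r'$ on that boundary.

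The set $\{q\in\setK\mid\eta\in\operatorname{int}\mathbb V,\ Z<\zeta(r')\}$ is relatively open in $\setK$ and contains the trap. Take a path in $\setK$ that starts in this set and has $|Z-Z_d|$ nonincreasing. Since $Z(0)\ge\zeta(r)>Z_d$,
\[
\zeta(r_O(t))\le Z(t)\le Z(0)<\zeta(r')\qquad\text{for all }t\ge0.
\]
Hence $\eta$ never reaches the boundary of $\mathbb V$, and $Z(t)\ge\zeta(r)>Z_d$ for all $t$. So (d) fails.\fin

\medskip
\textbf{Proof of Proposition~\ref{prop:exact}}: Continuity is clear from Definition~\ref{def:uR}. The closed loop satisfies
\[
\dot\xi=-\tau\xi,\qquad\dot Z=w,\qquad\dot B=w-\chi\ge-\kappa_B(B).
\]
The joints move along a segment in $\setQ$, and $\dot B>0$ wherever $B<0$. Hence $\setK$ is positively invariant. On $\setK$, each of $\|\tau\nu\|$, $|\chi|$ and $|w|$ is at most $u_0$, so the velocity bounds hold. For a joint, $0<\tau\le K_L$ and $\underline q_i\le\eta_i^g\le\overline q_i$ give
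\[
K_L(\underline q_i-q_i)\le\tau(\eta^g_i-q_i)\le K_L(\overline q_i-q_i).
\]
This proves \eqref{eq:constraints}.

The quantities $\nu$, $\nabla B^\top\nu$, $\tau$ and $\chi$ depend only on $\xi$. On each ball in $\xi$, $\tau\ge c$ and $|\chi|\le C\|\xi\|$. So $\xi\to0$ exponentially, with $\|\xi\|$ nonincreasing. If $Z<Z_d$, then $w\ge\min\{|k|,u_0\}>0$. If $Z>Z_d$, then $w\le|\chi|$. Therefore
\[
|Z(t)-Z_d|\le|Z(0)-Z_d|+\int_0^t|\chi|\,ds\le|Z(0)-Z_d|+C\|\xi(0)\|.
\]
This gives existence for all $t\ge0$ and Lyapunov stability.

Put $B_0=(Z_d-Z_d^*)/2$ and $c_0=\kappa_B(B_0)/2>0$. For large $t$, $\kappa_A(A)\le B_0$ and $|\chi|\le c_0$. If also $Z>Z_d$, then $B\ge B_0$ and $\chi-\kappa_B(B)\le-c_0$. Thus, for large $t$ and $Z\ne Z_d$,
\[
\frac{d}{dt}|Z-Z_d|\le-\min\{|k(Z)|,u_0,c_0\}.
\]
Since $k$ is continuous and vanishes only at $Z_d$, it follows that $Z\to Z_d$.\fin

\medskip
\textbf{Proof of Proposition~\ref{prop:planar}}: After a shift of the origin of $\psi$,
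\[
r_O=1-\cos\vartheta_d\cos\sigma-\sin\vartheta_d\sin\sigma\cos\psi.
\]
Consider a KKT point with $r_O>0$. All joint columns of the Hessian of $r_O$ are equal. So if some joint is unsaturated, $\nabla_J^2r_O$ is flat.

Otherwise $q_m$ is a vertex. A grazing joint would make $(\psi,\sigma)$ a critical point of the expression above. Since $\sin\sigma\ne0$, this forces $\cos\psi=\pm1$ and $\sin(\sigma\mp\vartheta_d)=0$. Then $r_O=1-\cos(\sigma\mp\vartheta_d)$ must equal $2$, so $\cos\sigma=-\cos\vartheta_d$, which is excluded. Hence $G=\emptyset$ at a vertex. This proves regularity. It also shows that an arm with at most two joints has at most one grazing joint at each saddle, so Proposition~\ref{prop:ae} gives $K^*=\infty$.

The map $\sigma:\setQ\to[\sigma_-,\sigma_+]$ is continuous, onto and open. The local minimizers of $\Delta$ are therefore the preimages of those of $|\arccos(\cos\sigma)-\vartheta_d|$ on this interval. An interior local maximum of $\arccos(\cos\sigma)$ has value $\pi>\vartheta_d$, and an interior local minimum has value $0<\vartheta_d$. So only the endpoints can be local minimizers with $\Delta>0$.

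At an endpoint, the slope of $\arccos(\cos\sigma)$ is the sign of $\sin\sigma$. Also, $\vartheta_d-\vartheta$ has the sign of $\cos\sigma-\cos\vartheta_d$. Hence $\sigma_\pm$ is a local minimizer with $\Delta>0$ exactly when the first inequality of \eqref{eq:planar} holds. Lemma~\ref{lem:reduce} completes the proof.\fin

\section*{Appendix B - Proofs of Lemmas}

\textbf{Proof of Lemma~\ref{lem:loop}}: Since $\partial Z/\partial z=1$ and $\dot z$ is unbounded, $v=\dot p$ and $s=\dot Z$ can serve as decision variables. The QP minimizes the strictly convex function $\frac12(s+k)^2+\frac12\sum_{i\ne3}\epsilon_iv_i^2$. The constraints are the box for $v$ and
\[
s-\kappa_A'(A)\nabla_pA^\top v+\kappa_B(B)\ge0.
\]
Attach a multiplier $\lambda\ge0$ to this last constraint. Over the box, the Lagrangian is minimized by $s=\lambda-k$ and $v_i(\lambda)=\sat(-\lambda\kappa_A'(A)\partial_iA/\epsilon_i;\underline b_i,\overline b_i)$. Put
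\[
\Gamma(q,\lambda)=\lambda-\kappa_A'(A)\nabla_pA^\top v(\lambda).
\]
Since $\underline b\le0\le\overline b$, the function $\Gamma-\lambda$ is nondecreasing in $\lambda$ and vanishes at $\lambda=0$. So the equation $\Gamma=(k-\kappa_B(B))_+$ has a unique root $\lambda(q)\ge0$, and this root has the stated bounds and sign. The slack of the CBF constraint is $\Gamma-k+\kappa_B(B)$. It is nonnegative, and it is zero when $\lambda>0$. Hence this point is optimal. Finally $\dot B=\Gamma-k$, which gives \eqref{eq:loop}.

To extend the formulas to $\R^n$, replace $\underline b_i$ by $\min\{\underline b_i,0\}$ and $\overline b_i$ by $\max\{\overline b_i,0\}$. Write $\rho=(k-\kappa_B(B))_+$. Since $\Gamma$ has slope at least $1$ in $\lambda$,
\[
|\lambda(q)-\lambda(q')|\le|\Gamma(q,\lambda(q))-\Gamma(q',\lambda(q))|+|\rho(q)-\rho(q')|.
\]
Continuity on $\R^n$ and the local Lipschitz property on $\setO$ now follow from Assumption~\ref{as:reg}.

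A zero of $u_H$ is a point with $\dot p=0$ and $\min\{k,\kappa_B(B)\}=0$. If $k=0$ and $B\ge0$, then $\lambda=0$, so $\dot p=0$ holds automatically. This gives $\setSi$. If $k>0$ and $B=0$, then $\Lambda>0$. In that case $\dot p=0$ holds exactly when $\nabla V=0$ and $\eta$ is a KKT point. This gives $\setSii$.\fin

\medskip
\textbf{Proof of Lemma~\ref{lem:basic}}: Use the extended field, for which local solutions exist by continuity. A joint beyond a limit cannot move further out, and $\dot B>0$ wherever $B<0$. Hence $\{q\mid q_m\in\setQ\}$ and $\setK$ are positively invariant. By \eqref{eq:loop}, $\dot A\le0$. On $\setK$, $0\le\lambda\le k_+$, so $(Z-Z_d)\dot Z\le0$.

Suppose $B(0)<0$ and $Z(0)>Z_d$. As long as $B\le0$ and $Z\ge Z_d$, one has $\dot B=-\kappa_B(B)$. Since $\kappa_B$ is locally Lipschitz, $B$ cannot reach $0$ in finite time. At a first time with $Z=Z_d$ one would have $\dot Z=\lambda>0$, which is impossible. So $Z>Z_d$ and $B<0$ throughout.

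In both cases $Z$ is bounded. The pair $(X,Y)$ is bounded because $V$ is radially unbounded, and $\dot\psi$ is bounded. The solution therefore exists for all $t\ge0$. In the first case $Z$ is monotone. In the second, $B$ increases to $0$ and $Z=B+Z_d^*+\kappa_A(A)$ converges.\fin

\medskip
\textbf{Proof of Lemma~\ref{lem:loja}}: For each joint saturated at $\eta^*$, substitute $q_i=q_i^*\pm w_i^2$, with the sign that points into $\setQ$. Near $\eta^*$ one has $d_i=w_i^2$ for these joints, and the other $d_i$ are bounded away from zero. The gradient inequality for the resulting analytic function gives
\begin{equation}\label{eq:lojar}
|r_O-r_O(\eta^*)|^{2\alpha}\le C\sum_{i\ge4}d_i(\partial_ir_O)^2.
\end{equation}
The right-hand side vanishes at KKT points, so $r_O$ is locally constant on the set of KKT points. That set is compact modulo $2\pi$, so $r_O$ takes finitely many values on it.

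Next, $(\partial_1A,\partial_2A)=\nabla V$, so $\Omega\ge\|\nabla V\|$. If $(X,Y)\ne0$ at $p^*$, then $\Omega$ is bounded away from zero near $p^*$ and the inequality is immediate. Otherwise, near $p^*$,
\[
V\le C\|\nabla V\|^2,\qquad|\partial_ir_O|\le C(|\partial_iA|+\|\nabla V\|),\qquad|A-A(p^*)|\le V+C|r_O-r_O(\eta^*)|.
\]
With \eqref{eq:lojar}, these give $|A-A(p^*)|\le C(\Omega^2+\Omega^{1/\alpha})\le C\Omega^{1/\alpha}$.\fin

\medskip
\textbf{Proof of Lemma~\ref{lem:generic}}: There are finitely many ways to choose $I$, $G$, and the side at which each joint outside $I$ is saturated. Fix one such choice with $G\ne\emptyset$, since flatness is trivial otherwise. The pairs (limits, $\eta$) that violate regularity with this choice form a finite union of locally closed sets. Their projection to the space of limits is $\sigma$-compact, hence measurable.

Fix the active limits of the held joints and freeze those joints there. The set $\{\nabla_Jr_O=0\}$ is then a countable union of analytic submanifolds, which do not depend on the remaining limits. Their tangent spaces lie in $\ker\nabla_J^2r_O$. By Sard's theorem, almost every vector of active limits for the joints of $G$ is a regular value of the projection $\eta\mapsto\eta_G$ on each of these submanifolds. For such limits, $\ker\nabla_J^2r_O$ projects onto the $G$ coordinates at every KKT point of the chosen type. So $\nabla^2_Jr_O$ is flat there. Fubini's theorem completes the proof.\fin

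\medskip
\textbf{Proof of Lemma~\ref{lem:morse}}: (a) Prismatic joints do not affect $\zc$. Constant rotations can be moved to the right of a product by conjugation. Hence
\[
\zc=R(\omega_1,t_1)\cdots R(\omega_m,t_m)\,\omega_{m+1},
\]
where the $\omega_i$ are constant unit vectors, $\omega_1=\az$, and the $t_i$ are the remaining revolute coordinates. Merge consecutive rotations with parallel axes, which enter only through a signed sum of their angles. Then delete the last rotation if its axis is parallel to the vector it acts on. These operations define $L$ and $\tilde r$. If no rotation is left, $r_O$ is constant and there is nothing to prove. Otherwise keep the same notation for the reduced product.

Let $n_1=\az,n_2,\dots,n_m$ be the current axes. The angles between consecutive members of $\ez,n_1,\dots,n_m,\zc$ are constant. No two consecutive members are parallel, by the reduction and Assumption~\ref{as:kin}. For $i\le j$,
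\begin{equation}\label{eq:derivs}
\frac{\partial\tilde r}{\partial t_j}=\ez^\top(n_j\times\zc),\qquad
\frac{\partial^2\tilde r}{\partial t_i\partial t_j}=\ez^\top\big(n_i\times(n_j\times\zc)\big)=(\ez\times n_i)^\top(n_j\times\zc).
\end{equation}

At a critical point with value in $(0,2)$, $\ez$ and $\zc$ span a plane, and this plane contains every $n_i$. Let $[\cdot,\cdot]$ be the determinant in an orthonormal basis of the plane. Put $\alpha_i=[\ez,n_i]$ and $\beta_i=[n_i,\zc]$. The Hessian is the symmetric matrix with entries $\alpha_i\beta_j$ for $i\le j$. Its determinant is
\[
\alpha_1\beta_m\prod_{i<m}(\alpha_{i+1}\beta_i-\alpha_i\beta_{i+1}).
\]
To verify this when all $\beta_i\ne0$, subtract $\beta_m/\beta_{m-1}$ times row $m-1$ from row $m$ and use induction. The general case follows because both sides are polynomials. For vectors in a plane, $\alpha_{i+1}\beta_i-\alpha_i\beta_{i+1}=[\ez,\zc]\,[n_i,n_{i+1}]$. The determinant therefore equals
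\[
[\ez,n_1]\,[n_m,\zc]\,[\ez,\zc]^{m-1}\prod_{i<m}[n_i,n_{i+1}]\ne0.
\]

(b) If $r_O=2$, then $\zc=\ez$. The computation in \eqref{eq:derivs} gives $\partial^2r_O/\partial\psi^2=-\|\ez\times\az\|^2<0$.

(c) By (b), $r_O<2$. Apply (a) with the held joints frozen. Since $L$ is onto, $L\eta_J$ is a critical point of $\tilde r$ with a positive semidefinite Hessian. This Hessian is nonsingular, so it is positive definite. Thus $\eta$ is a local minimizer while the held joints stay at their limits. Near $\eta$, moving a held joint into $\setQ$ increases $r_O$, because its partial derivative has a strict sign. So $\eta$ is a local minimizer on $\R\times\setQ$.\fin

\medskip
\textbf{Proof of Lemma~\ref{lem:repel}}: (a) Write $g=H\delta$. By \eqref{eq:flat}, $g_G=T^\top g_I$ and $\delta^\top H\delta=g_I^\top H_{II}^\dagger g_I$, where $\dagger$ denotes the pseudoinverse. So there is $M>0$ such that
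\[
\|g\|\le M\|g_I\|,\qquad|\delta^\top H\delta|\le M^2\|g_I\|^2.
\]
Choose $K_0>0$ so small that $M^2\sqrt{K_0}\le1/2$ and $P\triangleq H+K_0\Id$ has a negative eigenvalue. Let $v$ be a corresponding eigenvector, and put $Q(\delta)=-\delta^\top P\delta$. Wherever $Q\ge0$, one has $\sqrt{K_0}\|\delta\|\le M\|g_I\|$.

Let $K\le K_0$, so that $\|K_0\Theta+K(\Id-\Theta)\|\le K_0$. At almost every time with $Q\ge0$, an $\varepsilon$-solution satisfies
\begin{align*}
\tfrac12\dot Q&\ge(g+K_0\delta)^\top\big(\Theta g+K(\Id-\Theta)\delta\big)-\varepsilon\|P\|\|\delta\|^2\\
&\ge\|g_I\|^2-K_0\|g\|\|\delta\|-\varepsilon\|P\|\|\delta\|^2\\
&\ge\tfrac12\|g_I\|^2-\varepsilon\|P\|\|\delta\|^2
\ \ge\ \Big(\frac{K_0}{2M^2}-\varepsilon\|P\|\Big)\|\delta\|^2.
\end{align*}
Take $\varepsilon=K_0/(4M^2\|P\|)$. Then $\dot Q\ge2\varepsilon Q$ wherever $Q\ge0$. Since $Q(v)>0$, every $\varepsilon$-solution from $v$ is unbounded.

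(b) If $G=\emptyset$, then $K$ does not occur in \eqref{eq:switch} and (a) applies. Let $G$ have one element, and put $s=\delta_G$. An orthogonal change of the $I$ coordinates commutes with $\Theta$. Use one to arrange that $H_{II}=\diag(h_i)$ and $H_{IG}=-a$, where all $a_i\ge0$ and each eigenspace of $H_{II}$ contains at most one index with $a_i>0$. Call these indices \emph{coupled}.

By \eqref{eq:flat}, $h_{\min}\triangleq\min_ih_i<0$, every coupled $h_i$ is nonzero, and $H_{GG}=\sum_{\rm coupled}a_i^2/h_i$. Let $\theta$ be the $G$ entry of $\Theta$. A $0$-solution multiplied by $e^{-\gamma t}$ solves
\begin{equation}\label{eq:shift}
\dot\delta_i=-(h_i+\gamma)\delta_i+a_is,\qquad\dot s=\theta\,\Phi_1+(1-\theta)\,\Phi_0,
\end{equation}
where
\[
\Phi_1=\sum_{i\in I}a_i\delta_i-(H_{GG}+\gamma)s,\qquad\Phi_0=-(K+\gamma)s.
\]

The following compactness fact will be used. A locally uniformly bounded sequence of $\varepsilon_l$-solutions with $\varepsilon_l\to0$ has a subsequence that converges locally uniformly to a $0$-solution. Indeed, the Arzel\`a--Ascoli theorem applies to the solutions, the functions $\theta$ have a weak-$*$ limit with values in $[0,1]$, and the equation is affine in $\theta$. The same argument applies to solutions of \eqref{eq:shift}.

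\emph{Step 1: there is $\gamma\in(0,-h_{\min})$ such that, for every $\theta$, \eqref{eq:shift} has no nonzero solution bounded on $\R$.}

The number $\gamma$ will differ from every $-h_i$. A bounded solution with $s\equiv0$ then vanishes identically. Suppose that a component of a bounded solution is not identically zero. Translate time to points where its modulus approaches its supremum, pass to a limit, and rescale. This gives a bounded solution in which that component has modulus at most $1$ and equals $1$ at $t=0$. There are two cases.

\emph{Case A: no coupled $h_i$ is negative.} Take any $\gamma\in(0,-h_{\min})$ different from every $-h_i$. If a nonzero bounded solution exists, one may assume $|s|\le1=s(0)$. Variation of constants gives $|\delta_i|\le a_i/h_i$ for coupled $i$. So $\Phi_1(0)\le-\gamma$ and $\Phi_0(0)\le-\gamma$. By continuity, $\dot s<0$ almost everywhere near $0$. Then $s>1$ just before $t=0$, a contradiction.

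\emph{Case B: the smallest coupled eigenvalue, labeled $h_1$, is negative.} Take $\gamma=-h_1-\beta$. Choose $\beta>0$ so small that $\gamma$ is positive and differs from every $-h_i$, that $\gamma_i\triangleq h_i+\gamma>0$ for all other coupled $i$, and that
\begin{equation}\label{eq:beta}
a_1^2-\beta\sum_{{\rm coupled}\ i\ne1}\frac{a_i^2}{\gamma_i}+\beta(H_{GG}+\gamma)>0.
\end{equation}
This is possible because the coupled eigenvalues are distinct.

For coupled $i$ put $\rho_i=\delta_i/a_i$. Then $\dot\rho_1=\beta\rho_1+s$, so a nonzero bounded solution has $\rho_1\not\equiv0$. One may assume $|\rho_1|\le1=\rho_1(0)$. Then $\dot\rho_1(0)=0$ and $s(0)=-\beta$. For coupled $i\ne1$,
\[
\frac{d}{dt}(\rho_1-\rho_i)=-\gamma_i(\rho_1-\rho_i)+(\gamma_i+\beta)\rho_1.
\]
Boundedness on $\R$ gives $|\rho_1-\rho_i|\le1+\beta/\gamma_i$, so $\rho_i(0)\ge-\beta/\gamma_i$. By \eqref{eq:beta}, $\Phi_1(0)>0$. Also $\Phi_0(0)=(K+\gamma)\beta>0$. Hence $\ddot\rho_1=\beta\dot\rho_1+\dot s\ge c>0$ almost everywhere near $0$. This contradicts the maximum of $\rho_1$ at $0$, and Step 1 is proved.

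\emph{Step 2: the pair is repelling.}

Let $v$ be the coordinate vector of an index $i$ with $h_i=h_{\min}$. For every $\theta$, the equation of a $0$-solution has nonnegative off-diagonal coefficients. A $0$-solution from $v$ therefore stays componentwise nonnegative, and $\dot\delta_i\ge-h_{\min}\delta_i$. Thus
\begin{equation}\label{eq:growth}
\|\delta(t)\|\ge e^{-h_{\min}t}.
\end{equation}

Suppose there are bounded $\varepsilon_l$-solutions $\delta^l$ on $[0,\infty)$ with $\delta^l(0)=v$ and $\varepsilon_l\to0$. Let $t_l$ maximize $e^{-\gamma t}\|\delta^l(t)\|$. If $(t_l)$ has a bounded subsequence, Gr\"onwall's inequality gives $\|\delta^l(t)\|\le Ce^{\gamma t}$ along it. A limit is a $0$-solution from $v$ with the same bound. This contradicts \eqref{eq:growth}, because $\gamma<-h_{\min}$.

If $t_l\to\infty$, the functions $\delta^l(t_l+t)/\|\delta^l(t_l)\|$ have norm at most $e^{\gamma t}$ on $[-t_l,\infty)$ and norm $1$ at $t=0$. A limit, multiplied by $e^{-\gamma t}$, is a nonzero solution of \eqref{eq:shift} bounded on $\R$. This contradicts Step 1.\fin

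\medskip
\textbf{Proof of Lemma~\ref{lem:null}}: Fix a saddle $q^*$, and take $\varepsilon$ and $v$ from the repelling property. Let $\mathbb V\subset\setO$ be a small closed ball about $q^*$ in the coordinates $(p,B)$, intersected with $\{q\mid q_m\in\setQ\}$. At $q^*$ one has $\lambda=k>0$, $\nabla_{\bar J}A=0$, and $\partial_iA\ne0$ for each held joint. If $\mathbb V$ is small enough, \eqref{eq:loop} gives on $\mathbb V$ the equation $\dot B=-\kappa_B(B)$ and
\[
\dot p_i=\begin{cases}
-\Lambda\,\partial_iA/\epsilon_i,& i\in\{1,2\}\cup I,\\
-K_L(p_i-p_i^*),& i\text{ held}.
\end{cases}
\]
For a grazing joint, $\dot p_i$ is the maximum of these two expressions at a lower limit, and their minimum at an upper limit.

Let $\mathbb W$ be the set of points whose solution stays in $\mathbb V$ for all $t\ge0$. It is closed, by continuous dependence on the initial point. Take two solutions $q,\hat q$ that start in $\mathbb W$ with the same $B$ and the same held coordinates. These coordinates remain equal. Put $\delta=E_{\bar J}^{1/2}(p-\hat p)_{\bar J}$. Since $\Lambda$ is Lipschitz, $A$ is $C^2$ and $\nabla_{\bar J}A(p^*)=0$,
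\[
\Lambda(q)\nabla_{\bar J}A(p)-\Lambda(\hat q)\nabla_{\bar J}A(\hat p)=\Lambda(q^*)\nabla^2_{\bar J}A(p^*)\,(p-\hat p)_{\bar J}+o(1)\|p-\hat p\|,
\]
where $o(1)$ tends to zero uniformly as $\mathbb V$ shrinks.

For real numbers, $\max\{a,b\}-\max\{\hat a,\hat b\}$ lies between $a-\hat a$ and $b-\hat b$. The same holds for minima. Such a difference is therefore a convex combination of $a-\hat a$ and $b-\hat b$, with a weight that can be chosen measurably. Consequently, for small $\mathbb V$, $\delta$ is a bounded $\varepsilon$-solution for $(H(q^*),K_L)$.

Since \eqref{eq:switch} is invariant under scalar multiples, $\delta(0)$ is not a nonzero multiple of $v$. Thus every line with direction $E_{\bar J}^{-1/2}v$ meets $\mathbb W$ in at most one point. By Fubini's theorem, $\mathbb W$ is null.

By the Lindel\"of property, the relative interiors of countably many such sets $\mathbb V$ cover all saddles. A solution that converges to a saddle lies in one of the corresponding sets $\mathbb W$ at some integer time. By Lemma~\ref{lem:basic}, it lies in $\setO$ at all times. On $\setO$ the extended field is locally Lipschitz. Its backward flow maps are therefore locally Lipschitz on their open domains and send null sets to null sets. The initial points in question thus lie in a countable union of null sets.\fin

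\medskip
\textbf{Proof of Lemma~\ref{lem:reduce}}: Let $\eta^l\in\setM_r$ converge to $\eta$. Then $\eta$ is a KKT point with value $r$. Let $I,J$ be its index sets. The joints in $I$ are unsaturated at $\eta^l$ for large $l$. So $\nabla_I^2r_O$ is positive semidefinite at $\eta^l$, and hence at $\eta$. By regularity and \eqref{eq:flat}, $\nabla_J^2r_O(\eta)$ is positive semidefinite. Lemma~\ref{lem:morse}(c) gives $\eta\in\setM_r$.

If $q_m$ is a local minimizer of $\Delta$ and $\psi$ attains the minimum in \eqref{eq:minyaw}, then $(\psi,q_m)$ is a local minimizer of $r_O$.

Conversely, let $(\psi,q_m)\in\setM_r$. The function $r_O(\cdot,q_m)$ is a constant plus a sinusoid. So $\psi$ is a global minimizer of it, and $r=1-\cos\Delta(q_m)$. If the sinusoid has nonzero amplitude, the minimizing yaw can be chosen continuously for nearby postures. By \eqref{eq:minyaw}, $q_m$ is then a local minimizer of $\Delta$.

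If the amplitude is zero, consider the nonempty set $\{\psi'\mid(\psi',q_m)\in\setM_r\}$. It is closed by the first part. It is open, because a point sufficiently near a local minimizer and with the same value is again a local minimizer. So it is all of $\R$. By periodicity and compactness, $r_O\ge r$ for all yaws and all postures near $q_m$. Again $q_m$ is a local minimizer of $\Delta$.\fin

\end{document}
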